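# Size-constrained graph partitioning polytope with conflicts: Dimension and trivial facets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partitions of $n$ items into clusters of size between $L$ and $U$, where $2\le L\le U$ and $n\ge 2L$, when certain pairs of items, called conflicts, may not share a cluster. Özsoy and Labbé determined the dimension of the associated polytope when there are no conflicts. Assuming that their polytope is non-empty, we give an explicit integer $\tau$ such that each conflict lowers the dimension by exactly one, provided that no item is in more than $\tau-2$ conflicts. For $L\ge3$ this bound cannot be raised for any $n$ and $U$. If $n\ge 2L(L+1)$, then $\tau=\lceil n/(L+1)\rceil$ and the only outside result needed is the Hajnal–Szemerédi theorem. For smaller $n$, one boundary case uses a recent preprint proving the Chen–Lih–Wu conjecture. We also give a rank formula for the dimension in a further range of degrees, and sufficient conditions for the trivial inequalities to define facets.

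## 1 Introduction

Clustering models often carry two kinds of side constraints. The first kind limits the cluster sizes, as when a team or a service region must be neither too small nor too large. The second kind keeps given items apart, as when two competitors cannot be served together. Constraints of the second kind also arise inside a branch-and-cut algorithm, each time a variable is fixed to zero.

The first kind was studied by Özsoy and Labbé [11] (see also the journal version [9]). Their main result is that the polytope of size-constrained partitions has codimension $0$, $1$, $n-1$ or $n$, according to arithmetic conditions on $n$ and the size bounds. They also decide when a non-negativity constraint defines a facet, that is, when a single conflict costs exactly one dimension.

In this paper we extend their dimension theorem to sets of conflicts of bounded degree. For $L\ge3$ we find the largest degree up to which the formula survives (Theorems 4.1 and 5.1). For fixed $L$ and large $n$, the conflicts allowed make up a fraction of about $1/(L+1)$ of all pairs. Such a set of conflicts generally destroys the invariance under permutations of the items, on which the proofs in [11] rely.

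The closest result we know outside polyhedral theory is due to Balogh, Csaba, Pluhár and Treglown [1]. For fixed $r\ge3$ and $\eta>0$, and large $n$ divisible by $r$, they show that minimum degree $(1-\frac1{r+1}+\eta)n$ forces a partition into $r$-cliques of linear discrepancy under every $\pm1$ labelling of the edges. A multicolour version is studied in [2]. Our first extremal example is their Turán graph. Like them, we modify a few cliques and complete the partition by the Hajnal–Szemerédi theorem. The modifications themselves are the shifts and swaps of [11]. To obtain a dimension, we have to describe all real weightings that are constant on the feasible partitions. We do this with no error term in the degree, and with unequal cluster sizes allowed.

Sections 2 and 3 give the notation and the model. Section 4 proves the dimension theorem. Section 5 treats sharpness and larger degrees, and Section 6 treats the trivial facets.

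## 2 Notation

Let $V$ be a set of $n$ nodes and $H$ a set of pairs of nodes, the *conflicts*. We also regard $H$ as a graph on $V$. Its maximum degree is $\Delta$, and we put
$$D=\Delta+1 .$$
The complement of $H$ is $G=(V,E)$. A *clique* always means a clique of $G$, and an $m$-clique has $m$ nodes. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ that are adjacent in $G$ to every node of $S$. Thus $|N(S)|\ge n-|S|D$.

We write $E(Q)$ for the edges of $G$ inside $Q$ and $\delta(u)$ for the edges of $G$ at $u$. A vector evaluated at a set denotes the sum of the corresponding entries. For $g\in\mathbb R^E$, $g(A,B)$ is the sum over the edges between $A$ and $B$. We abbreviate $A\cup\{u\}$ to $A+u$.

A vector $g\in\mathbb R^E$ is *constant* if all its entries are equal. It is *additive* if $g_{uv}=\lambda_u+\lambda_v$ for some $\lambda\in\mathbb R^V$. If $G$ is connected and contains a triangle, then $g$ determines $\lambda$.

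## 3 Problem definition and formulation

Let $L$ and $U$ be the size bounds, written $F_L$ and $F_U$ in [11]. A partition $\pi$ of $V$ is *feasible* if each cluster is a clique with between $L$ and $U$ nodes. Its vector $w^\pi$ has entry $1$ on the pairs inside clusters and $0$ elsewhere. These vectors are the $0/1$ solutions of
$$
\begin{aligned}
w_{uv}+w_{ux}-w_{vx}&\le 1 &&\text{for distinct }u,v,x\in V,\\
L-1\le w(\delta(u))&\le U-1 &&\text{for }u\in V,\\
w_e&=0 &&\text{for }e\in H.
\end{aligned}
$$
We drop the coordinates in $H$ and denote the convex hull by $\mathcal P(H)\subseteq\mathbb R^E$. Several known polytopes are special cases.

- $\mathcal P(\emptyset)$ is the polytope $\mathcal P^{lu}$ of [11], which adds size bounds to the clique partitioning polytope [6]. Every $\mathcal P(H)$ is a face of it.
- With $H=\emptyset$, suitable bounds give the equipartition polytope [4], the $k$-way equipartition polytope [10], and the polytope with a minimum size requirement [8].
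- For $L=U=2$ we obtain the perfect matching polytope of $G$, whose dimension is known for every graph [5].

Put $K=\lfloor n/L\rfloor$. **Throughout we assume $2\le L\le U$, $K\ge 2$ and $n\le KU$.** The last condition says that $\mathcal P^{lu}\neq\emptyset$.

A *shape* is a multiset of integers from $[L,U]$ with sum $n$. It is *uniform* if its parts are equal, and *equitable* if they differ by at most one. A shape with $k$ parts exists exactly when $kL\le n\le kU$, and then exactly one such shape is equitable. Table 1 divides the triples $(n,L,U)$ into four types.

| Type | Shapes | Evident equations | Space $\mathcal L_0$ of their left-hand sides | $c$ |
|---|---|---|---|---|
| I | one, uniform | $w(\delta(u))=n/K-1$ | additive vectors | $n$ |
| II | several, all uniform | $w(\delta(u))=w(\delta(v))$ | additive vectors with $\lambda(V)=0$ | $n-1$ |
| III | one, not uniform | $w(E)$ is fixed | constant vectors | $1$ |
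| IV | several, not all uniform | none | $\{0\}$ | $0$ |

*Table 1: The four types.*

In these terms, Theorems 4.1 and 4.2 of [11] state that $\dim\mathcal P^{lu}=\binom n2-c$. Our threshold $\tau$ is defined by
$$
\kappa=\begin{cases}K-1&\text{if }K\ge3\text{ and }n=KL<(K-1)U,\\ K&\text{otherwise,}\end{cases}
\qquad
\tau=\min\Big\{\kappa,\ \Big\lceil\frac n{L+1}\Big\rceil\Big\}.
$$
Note that $\tau\ge2$ and $\kappa L\le n\le\kappa U$.

Finally, let $\mathcal L(H)$ be the space of all $g\in\mathbb R^E$ such that $g^Tw^\pi$ takes the same value for every feasible $\pi$. It contains $\mathcal L_0$, and if $\mathcal P(H)\ne\emptyset$, then
$$\dim\mathcal P(H)=|E|-\dim\mathcal L(H).\tag{3.1}$$

## 4 Non-emptiness and dimension of $\mathcal P(H)$

A proper colouring is *equitable* if its class sizes differ by at most one. We use two results on such colourings. The second was conjectured by Chen, Lih and Wu [3].

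**Theorem A** (Hajnal and Szemerédi [7]). *A graph with maximum degree less than $k$ has an equitable $k$-colouring.*

**Theorem B** ([12]). *Let $k\ge3$. A connected graph with maximum degree at most $k$ has an equitable $k$-colouring, unless it is $K_{k+1}$, or $k$ is odd and it is $K_{k,k}$.*

**Lemma 4.1.** *Let $Z\subseteq V$ and $j\ge1$ satisfy $jL\le n-|Z|\le jU$. Suppose that*

*(i) $j\ge D$, or*

*(ii) $j=\Delta$ and $Z$ meets every $\Delta$-regular component of $H$.*

*Then $V-Z$ can be partitioned into $j$ cliques whose sizes lie in $[L,U]$ and differ by at most one.*

*Proof.* We need an equitable $j$-colouring of $H-Z$. In case (i), apply Theorem A.

In case (ii), no component of $H-Z$ is $\Delta$-regular, since it would be a component of $H$ missed by $Z$. Hence each component has an equitable $\Delta$-colouring: it is a single node if $\Delta=1$, it is a path if $\Delta=2$, and Theorem B applies if $\Delta\ge3$. Equitable colourings of two disjoint graphs combine into an equitable colouring of their union, by pairing the classes of one in increasing order of size with those of the other in decreasing order. $\square$

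In particular, $\mathcal P(H)\neq\emptyset$ whenever $D\le K$. This fails for $D=K+1$, as $K+1$ mutually conflicting nodes show.

We need four more lemmas before the dimension theorem.

**Lemma 4.2.** *Let $S,Z\subseteq V$ and $m\ge0$. If $(|S|+m-1)D+|Z|<n$, then $N(S)-Z$ contains an $m$-clique.*

*Proof.* Choose the nodes one at a time. Each node of $S$ and each node already chosen excludes at most $D$ nodes, itself included. $\square$

**Lemma 4.3.**

*(a) If $\kappa=K-1$, the type is IV. In types III and IV there is a non-uniform shape with $\kappa$ parts.*

*(b) If $D<\tau$ and $s=\lfloor n/\kappa\rfloor$, then $(s+1)D<n$.*

*Proof.* (a) If $k\ge2$ and $L<n/k<U$, there is a non-uniform shape with $k$ parts. Indeed, take the equitable shape, and if it is uniform, move one unit from one part to another. This applies to $k=\kappa$ when $\kappa=K-1$. There is also a shape with $K$ parts, so the type is then IV.

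Now let $\kappa=K$, and suppose that no shape with $K$ parts is non-uniform. Then $n=KU$ or $n=KL$. In the first case no shape has fewer than $K$ parts. In the second case $K=2$ or $n\ge(K-1)U$, so a shape with fewer parts can only be $(n)$ or $(U,\dots,U)$. Thus all shapes are uniform, and the type is I or II.

(b) If $s=L$, this follows from the definition of $\tau$. If $s>L$, then $\kappa(L+1)\le n\le(\kappa+1)L$, so $\kappa\le L<s$. Therefore $(s+1)D\le(s+1)(\kappa-1)<s\kappa\le n$. $\square$

The next lemma takes the place of the symmetry arguments in [11].

**Lemma 4.4.** *Let $m\ge1$, and let $J$ be a graph with maximum degree less than $D$ and with more than $(m-1)D+\max\{m,D\}$ nodes. Suppose that at most $2m-1$ components of $J$ are marked, each containing an edge. Call a pair $(A,B)$ of disjoint stable sets of $J$ a covering pair if $A\cup B$ meets every marked component.*

*(a) If a node weighting $\varphi$ satisfies $\varphi(A)=\varphi(B)$ for every covering pair with $|A|=|B|=m$, then $\varphi$ is constant.*

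*(b) There is a covering pair with $|A|=m+1$ and $|B|=m-1$.*

*Proof.* Neighbourhoods in this proof are taken in $J$. The number of nodes exceeds both $mD$ and $(m-1)D+m$. In particular it is at least $2m$.

(a) Suppose first that $J$ has no edge. Given nodes $x\ne z$, take disjoint $m$-sets $A\ni x$ and $B\ni z$. Applying the hypothesis before and after exchanging $x$ and $z$ gives $\varphi(x)=\varphi(z)$.

Otherwise fix an edge $xy$, chosen in a marked component if there is one. Now $D\ge2$, so $J$ has at least three nodes. By the symmetry between $x$ and $y$, it suffices to prove $\varphi(z)=\varphi(x)$ for every $z\notin\{x,y\}$. We build sets $A_0$ and $B$ in four steps.

1. Start with $A_0=\emptyset$ and $B=\{y\}$. If $z$ lies in a marked component that does not contain $x$, add a neighbour of $z$ to $B$. In that case at least two components are marked, so $m\ge2$.
2. Take one node from each marked component that contains neither $x$ nor $z$. Put these nodes into $A_0$ until $|A_0|=m-1$, and put the rest into $B$. At most $2m-1$ nodes have now been placed, all in different components. Hence $|B|\le m$, and both sets are stable.
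3. While $|A_0|<m-1$, add to $A_0$ a node outside the closed neighbourhood of $A_0+x+z$. At most $mD$ nodes are excluded. If this step is needed, each node of $B$ is a neighbour of $x$ or of $z$, so $A_0$ stays disjoint from $B$.
4. While $|B|<m$, add to $B$ a node outside $A_0+x+z$ and outside the closed neighbourhood of $B$. Since $x$ is a neighbour of $y\in B$, at most $(m-1)D+m$ nodes are excluded.

Both $(A_0+x,B)$ and $(A_0+z,B)$ are covering pairs of $m$-sets. Hence $\varphi(x)=\varphi(z)$.

(b) Take one node from each marked component. Put these nodes into $A$ until $|A|=m+1$, and put the rest into $B$. If $|A|\le m$, then $B$ is empty, and we enlarge $A$ greedily to size $m+1$, with at most $mD$ nodes excluded at each step. Then we enlarge $B$ to size $m-1$, avoiding $A$. At each step at most $(m-2)D+m+1\le(m-1)D+m$ nodes are excluded. $\square$

**Lemma 4.5.** *Suppose that $D<\tau$. Let $s=\lfloor n/\kappa\rfloor$ and $g\in\mathcal L(H)$.*

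*(a) If $\kappa\nmid n$, then $g$ is constant.*

*(b) If $\kappa\mid n$, then $g$ is additive.*

*(c) If $\kappa\mid n$ and $L<s<U$, then $g$ is constant.*

*Proof.* By Lemma 4.3(b), $3D\le(s+1)D<n$. So any three nodes have a common neighbour in $G$, and $G$ is connected.

Let $S$ consist of one arbitrary node if $\kappa\nmid n$, and of two arbitrary nodes if $\kappa\mid n$. Put $m=s+1-|S|$, and let $J$ be the subgraph of $H$ induced by $N(S)$. If $D=\kappa-1\ge2$, mark the $\Delta$-regular components of $H$ that avoid $S$. These are components of $J$, and each contains an edge. In all other cases mark nothing.

We check the hypotheses of Lemma 4.4. First,
$$|N(S)|\ge n-|S|D=(m-1)D+(n-sD).$$
Here $n-sD>D$, and also $n-sD\ge s+(n-s\kappa)\ge m+1$.

Next suppose that $p>0$ components are marked. Then $\kappa=D+1\ge 3$ and $pD\le n-|S|$.

- If $\kappa\mid n$, then $n=(D+1)s$, and $(s+1)D<n$ gives $s>D\ge2$. So $p\le s+\lfloor (s-2)/2\rfloor\le 2s-3=2m-1$.
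- If $\kappa\nmid n$, then $n\le(D+1)s+D$. So $p\le s+\lceil s/D\rceil\le 2s-1=2m-1$.

Thus Lemma 4.4 applies.

Let $(A,B)$ be a covering pair with $|A|+|B|=2m$, and put $Z=S\cup A\cup B$. If $\kappa\mid n$, then $n-|Z|=(\kappa-2)s$. Otherwise $|Z|=2s+1$, $s+1\le U$, and $(\kappa-2)s\le n-|Z|\le(\kappa-2)(s+1)$. In both cases $V-Z$ splits into $\kappa-2$ cliques of allowed sizes. This is trivial if $\kappa=2$. It follows from Lemma 4.1(i) if $D\le\kappa-2$, and from Lemma 4.1(ii) if $D=\kappa-1\ge2$. Keeping these cliques fixed, we conclude that

$$\text{all partitions of $Z$ into cliques of allowed sizes have the same $g$-weight.}\tag{4.1}$$

(a) Here $S=\{u\}$ and $m=s$. For a covering pair of $m$-sets, apply (4.1) to $(A+u,B)$ and $(A,B+u)$. This gives $g(u,A)=g(u,B)$. By Lemma 4.4(a), $g$ is constant on $\delta(u)$. Since $u$ is arbitrary and $G$ is connected, $g$ is constant.

(b) Here $S=\{u,v\}$ and $m=s-1$. Put $\varphi(x)=g_{ux}-g_{vx}$ for $x\in N(S)$. For a covering pair of $m$-sets, applying (4.1) to $(A+u,B+v)$ and $(A+v,B+u)$ gives $\varphi(A)=\varphi(B)$. So $\varphi$ has a single value $d(u,v)$, and $d(v,u)=-d(u,v)$.

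Evaluating at a common neighbour of three nodes $u,v,z$ shows that $d(u,v)+d(v,z)=d(u,z)$. Hence $d(u,v)=\lambda_u-\lambda_v$ for some $\lambda\in\mathbb R^V$. The vector with entries $g_{uv}-\lambda_u-\lambda_v$ then agrees on any two edges with a common end, so it is constant. Adding half of this constant to every $\lambda_u$ shows that $g$ is additive.

(c) By (b), $g^Tw=\sum_x\lambda_x\,w(\delta(x))$. For $S=\{u,v\}$, Lemma 4.4(b) gives a covering pair with $|A|=s$ and $|B|=s-2$. The sizes $s+1$ and $s-1$ are allowed, and the weights of $(A+u,B+v)$ and $(A+v,B+u)$ differ by $2(\lambda_u-\lambda_v)$. By (4.1), $\lambda_u=\lambda_v$. $\square$

We can now prove the main result.

**Theorem 4.1.** *If $\Delta\le\tau-2$, then $\mathcal P(H)$ is non-empty, its affine hull is defined by the equations of Table 1, and*
$$\dim\mathcal P(H)=\binom n2-|H|-c .$$

*Proof.* Since $D\le K-1$, Lemma 4.1 gives a feasible partition with the equitable $K$-part shape. If a shape with $K-1$ parts exists, it also gives a feasible partition with $K-1$ clusters. As $3D<n$, the graph $G$ is connected and contains a triangle, so $\dim\mathcal L_0=c$. By (3.1), it remains to show that every $g\in\mathcal L(H)$ lies in $\mathcal L_0$. Let $s=\lfloor n/\kappa\rfloor$.

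*Types I and II.* Here $\kappa=K$ divides $n$, so $g$ is additive by Lemma 4.5(b). This settles type I. In type II a shape with $K-1$ parts exists. The two partitions above have weights $(\frac nK-1)\lambda(V)$ and $(\frac n{K-1}-1)\lambda(V)$, so $\lambda(V)=0$.

*Types III and IV.* If $\kappa\mid n$, the non-uniform shape of Lemma 4.3(a) has average part $s$, so $L<s<U$. Hence part (a) or part (c) of Lemma 4.5 applies, and $g$ is constant. This settles type III.

In type IV we must show that $w(E)$ varies over the feasible partitions. Pad every shape with zeros to $K$ parts. By strict convexity, the equitable $K$-part shape is the only shape minimizing $\sum_i\binom{n_i}2$. So it suffices to find a feasible partition of any other shape.

We already have one if a shape with $K-1$ parts exists. Otherwise $\kappa=K$, all shapes have $K$ parts, and one of them has a part outside $\{s,s+1\}$. The integers $t\in[L,U]$ with $(K-1)L\le n-t\le(K-1)U$ form an interval that contains this part and $s$. So the interval contains some $t\in\{s-1,s+2\}$. Since $(t-1)D\le(s+1)D<n$, Lemma 4.2 gives a $t$-clique. Lemma 4.1(i) with $j=K-1$ completes it to a feasible partition, whose shape is not equitable. $\square$

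Since $\tau\ge2$, the hypothesis always holds for $H=\emptyset$. The dimension theorems of [11] are therefore special cases.

*Remark.* Theorem B, taken from a preprint, is used only when $\Delta=\kappa-2\ge3$. This case does not occur if $n\ge2L(L+1)$. Indeed, then $K\ge2L+2$, and in both cases of the definition of $\kappa$ we get $n\le(L+1)(\kappa-1)$. Thus $\tau=\lceil n/(L+1)\rceil\le\kappa-1$. For such $n$, Theorem 4.1 rests on Theorem A alone, and its hypothesis says that $G$ has minimum degree greater than $\frac L{L+1}n$, whatever the value of $U$.

## 5 More on $\mathcal P(H)$

We first show that the bound in Theorem 4.1 cannot be raised. We then compute the dimension in a range of larger degrees.

### 5.1 Sharpness of the threshold

**Theorem 5.1.** *Suppose that $L\ge3$, or that the type is III or IV. Then there is a set $H$ with $\Delta=\tau-1$ such that $\mathcal P(H)\ne\emptyset$ and $\dim\mathcal P(H)<\binom n2-|H|-c$.*

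*Proof.* Each example below has $D=\tau\le K$, so $\mathcal P(H)\ne\emptyset$. In each, $G$ is connected and contains a triangle, so $\dim\mathcal L_0=c$. It suffices to find $g\in\mathcal L(H)\setminus\mathcal L_0$.

*Case 1: $\tau=\lceil n/(L+1)\rceil$.* As in [1], let $G$ be complete multipartite with classes $V_0,\dots,V_L$ whose sizes differ by at most one. A cluster has at most one node in each class, so it misses at most one class. In a feasible partition with $k$ clusters, exactly $k-|V_i|$ clusters miss $V_i$. Hence
$$w(V_i,V_j)=|V_i|+|V_j|-k\qquad(i\ne j).$$
So $w(V_0,V_1)-w(V_1,V_2)$ is fixed. Its coefficient vector $g$ is not constant. If $L\ge3$, it is not additive either, because nodes $v_i\in V_i$ give
$$g_{v_0v_1}+g_{v_2v_3}=1\ne-1=g_{v_1v_2}+g_{v_0v_3}.$$

*Case 2: $\tau=\kappa=K$.* Let $H$ consist of all pairs in a set $S$ of $K$ nodes. Every feasible partition has $K$ clusters, each with one node of $S$. So $w(x,S)=1$ for a fixed $x\notin S$. The coefficient vector $g$ is not constant, as $n-K\ge2$. If $L\ge3$, choose two further nodes $y,z\notin S$ and a node $a\in S$. Then $g_{xa}+g_{yz}=1\ne0=g_{ya}+g_{xz}$, so $g$ is not additive.

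*Case 3: $\tau=\kappa=K-1$.* Here $n=KL$ and the type is IV. Take disjoint sets $S_1,S_2$ of $K-1$ nodes each, and let $H$ consist of the pairs inside each of them. A feasible partition has $K$ or $K-1$ clusters. The sum $\sum_{u\in S_i}w(\delta(u))$ equals $(K-1)(L-1)$ in the first case and $n-K+1$ in the second, for both values of $i$. So the difference of the two sums vanishes on $\mathcal P(H)$. Its coefficient vector is non-zero on the edges from $S_1$ to $V-(S_1\cup S_2)$. $\square$

The triples not covered have $L=2$ together with $U=2$, $n=4$, or $(n,U)=(6,3)$.

### 5.2 Dimension beyond the threshold

**Lemma 5.1.** *If $LD<n$, any two $L$-cliques are joined by a sequence of $L$-cliques in which each step replaces one node.*

*Proof.* Let $Q\ne Q'$ be $L$-cliques and let $v\in Q'-Q$. While some $x\in Q$ conflicts with $v$, replace $x$ by a node of $N(Q-x+v)$, which is non-empty because $LD<n$. Each replacement removes a node outside $Q'$ and lowers the number of conflicts with $v$. When none is left, replace a node of $Q-Q'$ by $v$. This increases $|Q\cap Q'|$, and we repeat. $\square$

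Let $M$ be the $0/1$ matrix with columns indexed by $V\cup E$ and one row for each clique $Q$ with $L\le|Q|\le\min\{L+1,U\}$. The row of $Q$ is the incidence vector of $Q\cup E(Q)$.

**Theorem 5.2.** *If $n/(L+1)\le\Delta+1\le\kappa-3$, then $\dim\mathcal P(H)=\operatorname{rank}M-n$.*

*Proof.* Let $\mathcal K$ be the space of pairs $(\mu,g)\in\mathbb R^V\times\mathbb R^E$ with $g(E(Q))=\mu(Q)$ for all rows $Q$. Its dimension is $n+|E|-\operatorname{rank}M$. Since $\mathcal P(H)\neq\emptyset$, it suffices by (3.1) to show that $(\mu,g)\mapsto g$ is an isomorphism from $\mathcal K$ onto $\mathcal L(H)$.

We have $n\ge\kappa L\ge LD+3L$, so Lemma 4.2 supplies all the cliques chosen below. A *link* of two nodes $u,v$ is an $(L-1)$-clique in $N(\{u,v\})$.

*The image lies in $\mathcal L(H)$.* Let $(\mu,g)\in\mathcal K$. Suppose that $U>L$ and that $Q$ is a clique with at least $L+2$ nodes. Subtracting the equations of $A+u$ and $A$ gives $g(u,A)=\mu_u$ for every $u\in Q$ and every $L$-subset $A$ of $Q-u$. Hence $g_{ux}=\mu_u/L$ for all $x\in Q-u$. So $g$ has a single value $\gamma$ on $E(Q)$, and $\mu=L\gamma$ on $Q$. The equation of an $L$-subset now reads $\binom L2\gamma=L^2\gamma$, so $\gamma=0$. Thus $g(E(Q))=\mu(Q)$ for every clique of allowed size, and every feasible partition has weight $\mu(V)$.

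*The map is injective.* If $g=0$, the equations of $A+u$ and $A+v$, for a link $A$, give $\mu_u=\mu_v$. Any one equation then gives $\mu=0$.

*The map is onto.* Let $g\in\mathcal L(H)$. We first find $\mu$ such that
$$g(u,A)-g(v,A)=\mu_u-\mu_v\quad\text{for every link $A$ of $u,v$.}\tag{5.1}$$
Each comparison below involves at most three clusters, whose sizes occur together in the equitable $\kappa$-part shape. Since $\kappa-3\ge D$, Lemma 4.1(i) completes both sides by the same further clusters.

Suppose that $U=L$. For disjoint links $A,B$ of $u,v$, compare $(A+u,B+v)$ with $(A+v,B+u)$. This shows that $A$ and $B$ give the same left-hand side in (5.1). Any two links are disjoint from a third, so this value depends only on $u,v$. Call it $d(u,v)$. For distinct $u,v,x$, choose disjoint links $A,B,C$ of the pairs $uv$, $vx$, $xu$, all avoiding these three nodes. Comparing $(A+u,B+v,C+x)$ with $(A+v,B+x,C+u)$ gives $d(u,v)+d(v,x)+d(x,u)=0$. As $d$ is antisymmetric, this yields (5.1).

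Suppose that $U>L$. Then $n>\kappa L$. This is clear if $L\nmid n$, and if $n=KL$, then $n\le(L+1)(K-3)<(K-1)U$ gives $\kappa=K-1$. Together with $n\le(L+1)(\kappa-3)$, this shows that the equitable $\kappa$-part shape has at least one part $L+1$ and at least two parts $L$.

For disjoint $L$-cliques $B,C\subseteq N(u)$, comparing $(B+u,C)$ with $(B,C+u)$ gives $g(u,B)=g(u,C)$. Any two such cliques are disjoint from a third, so this value depends only on $u$. Call it $\mu_u$. Given a link $A$ of $u,v$, choose disjoint $L$-cliques $B\subseteq N(v)$ and $C\subseteq N(u)$ that avoid $A+u+v$. Comparing $(A+u,B+v,C)$ with $(A+v,B,C+u)$ gives (5.1).

In both cases, (5.1) and Lemma 5.1 show that $g(E(Q))-\mu(Q)$ has one value $\beta$ on all $L$-cliques. If $U=L$, adding $\beta/L$ to every $\mu_u$ finishes the proof. If $U>L$, the definition of $\mu$ gives the same value $\beta$ on all $(L+1)$-cliques. Lemma 4.1 gives feasible partitions with $\kappa$ and with $\kappa-1$ clusters, all of size $L$ or $L+1$. Their weights are $\mu(V)+\kappa\beta$ and $\mu(V)+(\kappa-1)\beta$. Hence $\beta=0$ and $(\mu,g)\in\mathcal K$. $\square$

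Theorems 4.1 and 5.2 together determine the dimension whenever $\Delta\le\kappa-4$, in polynomial time for fixed $L$. Recall that $\kappa\ge K-1$, and that $\mathcal P(H)$ can be empty when $\Delta=K$.

## 6 Trivial facets for $\mathcal P(H)$

### 6.1 The non-negativity constraints

**Theorem 6.1.** *Let $e\in E$. If $H+e$ has maximum degree at most $\tau-2$, then $w_e\ge0$ defines a facet of $\mathcal P(H)$.*

*Proof.* The face is $\mathcal P(H+e)$. Apply Theorem 4.1 to $H$ and to $H+e$. $\square$

For $H=\emptyset$ and $L\ge3$, this gives the sufficiency statements of Theorems 6.1–6.4 of [11], except for their case $n=3L\le2U-2$.

### 6.2 Lower and upper bound constraints

The next result carries part (ii) of Theorems 6.5 and 6.8 of [11] over to conflicts.

**Theorem 6.2.** *Let $t\in\{L,U\}$ and $tD<n$. Suppose that the triples $(n,L,U)$ and $(n-t,L,U)$ are both of type IV, and that $\Delta\le\tau-2$ holds for both. Then for every node $u$, the face $\{w\in\mathcal P(H):w(\delta(u))=t-1\}$ is a facet.*

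*Proof.* By Theorem 4.1, $\mathcal P(H)$ is full-dimensional. Suppose that $g^Tw$ is fixed on the face. Let $T$ be a $t$-clique containing $u$. Adding $T$ to any feasible partition of $V-T$ gives a point of the face. By Theorem 4.1 applied to $V-T$, such partitions exist and $g$ vanishes on $E(V-T)$.

We have $(t-1)D+2<n$. This follows from $tD<n$ if $D\ge2$, and from $n-t\ge4$ if $D=1$. By Lemma 4.2, every edge outside $\delta(u)$ is therefore disjoint from some such $T$. So the face is non-empty, and $g$ vanishes outside $\delta(u)$.

For distinct $x,y\in N(u)$, Lemma 4.2 gives a $(t-2)$-clique $A\subseteq N(\{u,x,y\})$. Taking $T=A+u+x$ and $T=A+u+y$ shows that $g_{ux}=g_{uy}$. Hence $g$ is a multiple of the incidence vector of $\delta(u)$, and the face has dimension $|E|-1$. $\square$
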